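# The exponential worst-case complexity of an adaptive augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case iteration complexity of the adaptive augmented Lagrangian trust region method of Curtis, Jiang and Robinson, up to a constant factor in the exponent. Suppose that the method uses exact trial steps, first-order multiplier estimates, a radius factor $\delta\ge1$, and feasibility targets that decrease with order $1+\epsilon<2$. Over problems with bounded function values and bounded first and second derivatives, the largest number of iterations needed to reach a $\tau$-approximate first-order or infeasible stationary point lies between $\exp(\tau^{-p}/C)$ and $\exp(C\tau^{-p})$ for small $\tau$. The exponent $p$ is explicit, and the published parameter values give $p\approx1.41$. The lower bound is attained on a nondegenerate linear program with three variables, whose objective scale and starting point depend on $\tau$. With the published values, an exponential bound with a smaller exponent holds from a fixed open set of primal starting points, and one small instance takes more than $10^{586}$ iterations in exact arithmetic. Placing floors under the method's targets makes the complexity polynomial.

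**Keywords** Nonlinear optimization · Augmented Lagrangians · Steering methods · Worst-case complexity · Lower bounds

**Mathematics Subject Classification** 49M37 · 65K05 · 65Y20 · 90C30 · 90C60

## 1 Introduction

The efficiency of an augmented Lagrangian (AL) method [9, 13] depends heavily on its penalty parameter. Curtis, Jiang and Robinson [7] proposed adjusting this parameter during the step computation, by adapting the steering rules developed for exact penalty methods [2, 3]. Their method reduces the parameter until the trial step either makes enough progress toward linearized feasibility or keeps the linearized violation below a target. It performed well in their experiments, and it was extended to a line search framework in [6].

The guarantees in [6, 7] are asymptotic. They give no rate, and both papers leave open how small steering can make the penalty parameter on a regular problem. For AL methods with traditional updates, by contrast, complexity bounds that are polynomial in the inverse tolerance are available under various assumptions [1, 8, 11]. It is natural to expect that the theory of [7] can be improved to a bound of the same kind.

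The purpose of this paper is to show that it cannot, and to find the best bound that does hold. Let $1+\epsilon$ be the order with which the feasibility targets decrease, and let $\bar\gamma$ be the initial reduction factor of the optimality targets. Define
$$
p_0:=\frac{\ln(1+\epsilon)}{\ln(1/\bar\gamma)}\qquad\text{and, for }\epsilon<1,\qquad p:=p_0\,\frac{\ln 2}{\ln\big(2/(1+\epsilon)\big)}. \tag{1.1}
$$
The values used in [7] give $p_0\approx0.585$ and $p\approx1.409$. Suppose that $\epsilon<1$, that the radius factor satisfies $\delta\geq1$, and that the method uses exact trial steps and first-order multiplier estimates. We prove that the logarithm of its worst-case iteration count, over problems with bounded values and derivatives, is of exact order $\tau^{-p}$ for a tolerance $\tau\to0$ (Theorem 4.4). The upper bound needs no constraint qualification, since an approximate infeasible stationary point is an allowed outcome. The lower bound is attained on the linear program
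$$
\underset{x\in\mathbb R^3}{\text{minimize}}\ \ w\,([x]_1+[x]_2+[x]_3)\quad\text{subject to}\quad [x]_1-[x]_2=1,\quad 0\le [x]_i\le 8, \tag{1.2}
$$
with $w=2\tau$ and a carefully chosen starting point. The exponential behavior does not depend on that choice. With a zero initial multiplier and a steering fraction $\kappa_3\le8/9$, it occurs with the exponent $\min\{1,p_0\}$ from every point of a fixed open set (Theorem 3.3).

These results concern the algorithm as stated and analyzed in [7], run in exact arithmetic. They do not contradict the experiments reported there. Indeed, we also show that floors under the targets give a polynomial bound (Corollary 4.5).

In Sect. 2, we state the algorithm. We prove the lower bounds in Sect. 3 and the matching upper bound in Sect. 4. Section 5 contains an explicit example, and Sect. 6 contains concluding remarks.

Our construction is related to known examples of jamming [14, 15]. The closest in spirit is Leyffer's example for a penalty interior-point method [10], in which a radius tied to the infeasibility shrinks too quickly. Those examples establish nonconvergence, whereas we measure the cost of a method that does reach every tolerance. The use of gradients of the order of the tolerance in lower bounds follows [4], and our scaled test for infeasible stationarity follows [5]. We know of no earlier complexity bound, upper or lower, for the method of [7].

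*Notation* Norms are Euclidean, $[x]_i$ is the $i$th component of $x$, and $e:=(1,1,1)$. Subscripts denote iterations, as in $c_k:=c(x_k)$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the parameters of the algorithm and on the constants in Assumptions 4.1 and 4.2.

## 2 The adaptive augmented Lagrangian algorithm

The algorithm applies to the problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad l\le x\le u. \tag{2.1}
$$
Let $J$ be the Jacobian of $c$, let $P$ be the projection onto $[l,u]$, and set
$$
\ell(x,y):=f(x)-c(x)^Ty,\qquad v(x):=\tfrac12\|c(x)\|^2,\qquad \mathcal L(x,y,\mu):=\mu\,\ell(x,y)+v(x).
$$
A smaller $\mu$ thus means a stronger penalty. With $\pi(x,y,\mu):=y-c(x)/\mu$, we have $\nabla_x\mathcal L(x,y,\mu)=\mu\nabla_x\ell(x,\pi(x,y,\mu))$. The stationarity measures are
$$
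F_{\rm L}:=P[x-\nabla_x\ell]-x,\qquad F_{\rm FEAS}:=P[x-J^Tc]-x,\qquad F_{\rm AL}:=P[x-\nabla_x\mathcal L]-x .
$$

At $(x_k,y_k)$, let $q_v(s):=\frac12\|c_k+J_ks\|^2$, let $q_\ell$ be the second-order Taylor model of $\ell(\cdot,y_k)$, and let $q:=\mu q_\ell+q_v$. We write $\Delta q(s):=q(0)-q(s)$, and similarly for the other models. The two trust region radii are
$$
\theta_k:=\min\{\delta_k,\delta\|F_{\rm FEAS}(x_k)\|\},\qquad \Theta_k:=\Gamma_k\min\{\delta_k,\delta\|F_{\rm AL}(x_k,y_k,\mu)\|\}.
$$

The Cauchy step $\bar r_k$ is $P[x_k-\alpha J_k^Tc_k]-x_k$ for the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that $\|\bar r_k\|\le\theta_k$ and $\Delta q_v(\bar r_k)\ge-\varepsilon_r\bar r_k^TJ_k^Tc_k$. Its computation also returns numbers $\Gamma_k\in(1,2]$ and $\varepsilon_k\in[0,\varepsilon_r)$, with $\Gamma_k=2$ if $c_k=0$ [7, Algorithm 2 and Lemma 3.3]. We need nothing else about these numbers. The Cauchy step $\bar s_k$ is defined in the same way from $q$, $\nabla_x\mathcal L$, $\Theta_k$ and the constant $(\varepsilon_k+\varepsilon_r)/2$.

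The algorithm computes a steering step $r_k$ and a trial step $s_k$ with
$$
\Delta q_v(r_k)\ge\kappa_2\Delta q_v(\bar r_k),\qquad l\le x_k+r_k\le u,\qquad\|r_k\|\le\theta_k, \tag{2.2}
$$
$$
\Delta q(s_k)\ge\kappa_1\Delta q(\bar s_k),\qquad l\le x_k+s_k\le u,\qquad\|s_k\|\le\Theta_k. \tag{2.3}
$$
The steering condition, for the current feasibility target $t_j$, is
$$
\Delta q_v(s_k)\ge\min\{\kappa_3\Delta q_v(r_k),\ v_k-\tfrac12(\kappa_tt_j)^2\}. \tag{2.4}
$$

**Algorithm 1** (Algorithm 4 of [7])

Choose $\{\gamma,\gamma_\mu,\gamma_t,\gamma_T,\gamma_\delta,\kappa_1,\kappa_2,\kappa_3,\kappa_t,\varepsilon_r,\eta_s,\eta_{vs}\}\subset(0,1)$ with $\eta_s\le\eta_{vs}$. Choose $\Gamma_\delta>1$, $t_0\ge t_1>0$ and $\{\delta,\delta_0,\delta_R,\epsilon,\bar\mu,T_1,Y\}\subset(0,\infty)$. Choose $x_0\in[l,u]$ and $\|y_0\|\le Y_1:=Y$. Set $\mu_{-1}:=\bar\mu$ and $j:=1$. For $k=0,1,\dots$:

1. Stop if $c_k=0$ and $F_{\rm L}(x_k,y_k)=0$, or if $c_k\ne0$ and $F_{\rm FEAS}(x_k)=0$.
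2. Compute $r_k$ satisfying (2.2).
3. Try $\mu=\mu_{k-1},\gamma_\mu\mu_{k-1},\gamma_\mu^2\mu_{k-1},\dots$ until $F_{\rm AL}(x_k,y_k,\mu)\neq0$ and the step $s_k$, computed to satisfy (2.3), also satisfies (2.4). Call this value $\mu_k$.
4. Let $\rho_k:=(\mathcal L(x_k,y_k,\mu_k)-\mathcal L(x_k+s_k,y_k,\mu_k))/\Delta q(s_k)$. If $\rho_k<\eta_s$, the iteration is *unsuccessful*: set $x_{k+1}:=x_k$ and $\delta_{k+1}:=\gamma_\delta\delta_k$. Otherwise it is *successful*: set $x_{k+1}:=x_k+s_k$, and set $\delta_{k+1}:=\max\{\delta_R,\Gamma_\delta\delta_k\}$ if $\rho_k\ge\eta_{vs}$ and $\delta_{k+1}:=\max\{\delta_R,\delta_k\}$ if not.
5. If $\|c_{k+1}\|\le t_j$, compute $\widehat y_{k+1}$ with
$$
\|F_{\rm L}(x_{k+1},\widehat y_{k+1})\|\le\min\{\|F_{\rm L}(x_{k+1},y_k)\|,\|F_{\rm L}(x_{k+1},\pi(x_{k+1},y_k,\mu_k))\|\}. \tag{2.5}
$$
If, in addition, $\min\{\|F_{\rm L}(x_{k+1},\widehat y_{k+1})\|,\|F_{\rm AL}(x_{k+1},y_k,\mu_k)\|\}\le T_j$, then *stage $j$ ends*. In that case set $k_j:=k+1$, $Y_{j+1}:=\max\{Y,t_{j-1}^{-\epsilon}\}$ and
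$$
t_{j+1}:=\min\{\gamma_tt_j,t_j^{1+\epsilon}\},\qquad T_{j+1}:=\gamma_T\min\{1,\mu_k\}\,T_j. \tag{2.6}
$$
Then let $y_{k+1}$ be the point of $[y_k,\widehat y_{k+1}]$ nearest to $\widehat y_{k+1}$ with norm at most $Y_{j+1}$, and increase $j$ by one. If the stage does not end, set $y_{k+1}:=y_k$.

We call $s_k$ *exact* if it is a global minimizer of $q$ subject to the constraints in (2.3). We call the multiplier estimates *first-order* if $\widehat y_{k+1}\in\{y_k,\pi(x_{k+1},y_k,\mu_k)\}$, as in the implementation of [7].

Put $b:=1+\epsilon$ and $\bar\gamma:=\gamma_T\min\{1,\bar\mu\}$. Since $t_j\to0$, we eventually have $t_{j+1}=t_j^b$. Hence there is a constant $\sigma>0$ such that
$$
\ln(1/t_j)=\sigma b^j\quad\text{for all sufficiently large } j. \tag{2.7}
$$

For $\tau\in(0,1/2]$, we call $x$ *$\tau$-terminal* if one of the following holds:

- $\|c(x)\|\le\tau$ and $\|F_{\rm L}(x,y)\|\le\tau$ for some $y$;
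- $c(x)\ne0$ and $\|F_{\rm FEAS}(x)\|\le\tau\|c(x)\|$.

Let $N(\tau)$ be the first index of a $\tau$-terminal iterate, with $N(\tau)=\infty$ if none is generated. Step 1 can stop only at a $\tau$-terminal point. Allowing any $y$ strengthens our lower bounds, while the upper bound uses only the multipliers $y_k$, $\widehat y_k$ and $\pi$.

## 3 Lower bounds on a linear program

In this section we apply Algorithm 1 to (1.2), for which $c(x)=[x]_1-[x]_2-1$ and $J=(1,-1,0)$. The unique solution is $(1,0,0)$, with multiplier $w$. It satisfies the linear independence constraint qualification and strict complementarity. Let $\beta:=\min\{1/(8\delta),\delta_0/\delta\}$. The following assumption is in force throughout the section.

**Assumption 3.1** *We have $\delta\ge1$, $y_0=0$ and $0<\tau<w\le\min\{1/4,\beta/(4\bar\mu)\}$, and the multiplier estimates are first-order. Either all trial steps are exact, in which case we put $a:=2\delta$, or all are Cauchy steps and $\varepsilon_r\le1/2$, in which case we put $a:=1$.*

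### 3.1 The trial steps

Given $(x,y,\mu)$, write
$$
h:=\mu w,\qquad z:=c(x)-\mu y,\qquad d:=[x]_2 .
$$
Then $\nabla_x\mathcal L=he+zJ^T$, and
$$
q(s)-q(0)=he^Ts+zJs+\tfrac12(Js)^2=\mathcal L(x+s,y,\mu)-\mathcal L(x,y,\mu).
$$
Thus every iteration is successful and $\delta_k\ge\delta_0$.

We call $(x,y,\mu)$ *admissible* if
$$
0\le x\le7e,\qquad [x]_1\ge\tfrac12,\qquad[x]_3\ge\tfrac12,\qquad 2(\mu w+|c(x)|+\mu|y|)\le\beta .
$$
Reducing $\mu$ preserves admissibility. At an admissible triple, $h\le\|F_{\rm AL}\|\le\|\nabla_x\mathcal L\|\le2(h+|z|)\le\beta$, and so
$$
\delta\|F_{\rm AL}\|\le\Theta_k=\Gamma_k\delta\|F_{\rm AL}\|\le4\delta(h+|z|)\le\tfrac14. \tag{3.1}
$$
In particular, the only bound that can affect the trial step is $[x]_2\ge0$. Moreover, $x$ is not $\tau$-terminal, because $[F_{\rm L}(x,y')]_3=-w$ for every $y'$ and $[F_{\rm FEAS}(x)]_1=-c(x)$.

**Lemma 3.1** *At an admissible triple, the trial step $s$ has the following properties.*

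*(i) $[s]_3<0$, and either $d+[s]_2=0$ or $[s]_1+[s]_2=2[s]_3$.*

*(ii) If $c(x)=y=0$ and $d\ge ah$, then $s=-ahe$.*

*(iii) If $c(x)=y=0$ and $d<ah$, then $|Js|\ge(ah-d)/(3a)$.*

*(iv) If $d=0$ and $|z|\le h/4$, then $|Js|\ge h/4$.*

*Proof* In this proof we write $s_i$ for $[s]_i$.

**Case 1: Cauchy steps.** We have $s_3=-\alpha h$, and $s=-\alpha(he+zJ^T)$ unless $d+s_2=0$. This gives (i).

In the situations of (ii), (iii) and (iv), the value $\alpha=1$ yields $s=-he$, $s=-(h,d,h)$ and $s=-(h+z,0,h)$, respectively. Each of these has $\|s\|=\|F_{\rm AL}\|\le\Theta_k$ and $(Js)^2\le-s^T\nabla_x\mathcal L$, and hence $\Delta q(s)\ge-\frac12s^T\nabla_x\mathcal L$. Since $\varepsilon_r\le1/2$, the value $\alpha=1$ is accepted, and the three claims follow.

**Case 2: Exact steps.** Put $\zeta:=-Js=s_2-s_1$. The subproblem is convex and $s=0$ is interior to the ball. Thus there are multipliers $\lambda\ge0$ for the ball and $\chi\ge0$ for the bound such that
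$$
h+z-\zeta+\lambda s_1=0,\qquad h-z+\zeta+\lambda s_2=\chi,\qquad h+\lambda s_3=0,\qquad\chi(d+s_2)=0. \tag{3.2}
$$
The third equation gives $\lambda>0$ and $s_3<0$, so that $\|s\|=\Theta_k$. If $d+s_2>0$, then $\chi=0$, and adding the first two equations proves (i).

In (ii) we have $\Theta_k=\sqrt3\,ah$. The vector $-ahe$ is the unique minimizer of $he^Ts$ over the ball. It also satisfies the bounds and $Js=0$, so it is the exact step.

In (iii), subtracting the first equation from the second gives $(2+\lambda)\zeta=\chi\ge0$. With $A:=h/\lambda$, we have
$$
s_1=-A+A\zeta/h,\qquad s_2=-A+(1+A/h)\zeta,\qquad s_3=-A .
$$
Also $s_2=-d$ if $\chi>0$, and $s_2=-A$ if $\chi=0$. Hence all components lie in $[-A,0]$, and
$$
A\ge A_0:=\Theta_k/\sqrt3=a\sqrt{(2h^2+\min\{d,h\}^2)/3}.
$$
We have $a(2h+\min\{d,h\})/3\le A_0\le ah$. Considering $d\geq h$ and $d<h$ separately, and using $a\ge1$, we find $A_0-d\ge\frac23(ah-d)$. The bound $s_2\ge-d$ gives $\zeta\ge(A-d)/(1+A/h)$, and this expression increases with $A$. Therefore
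$$
\zeta\ge\frac{2(ah-d)}{3(1+a)}\ge\frac{ah-d}{3a}.
$$

In (iv), suppose that $|\zeta|<h/4$. Since $s_2\ge0$, the second equation in (3.2) gives $\chi>0$. Thus $s_2=0$ and $s_1=-\zeta$. The first equation then gives $\lambda\zeta>h/2=\lambda|s_3|/2$. It follows that $\|s\|<\sqrt5\,\zeta<h$, which contradicts $\|s\|=\Theta_k\ge h$. □

The next lemma shows that a small feasibility target is costly if the bound $[x]_2\ge0$ still lies ahead.

**Lemma 3.2** *Let $0<t\le(1-\gamma_t)\beta/8$. Suppose that iteration $K$ begins with*
$$
y_K=0,\qquad|c_K|\le t,\qquad t_j\le t,\qquad[x_K]_2+1\le[x_K]_3\le5 .
$$
*Then $(x_k,y_k,\mu_{k-1})$ is admissible for all $K\le k\le K+(1-\gamma_t)/(200\,\delta t)$.*

*Proof* The constraint is linear and $\Delta q_v(r_k)\ge0$, so (2.4) gives $|c_{k+1}|\le\max\{|c_k|,\kappa_tt_j\}$. Hence $|c_k|\le t$ for all $k\ge K$.

The multiplier changes only when a stage $j$ ends, and then $\mu_k|y_{k+1}|\le\mu_k|y_k|+t_j$. The penalty parameter never increases, and the remaining targets sum to at most $t/(1-\gamma_t)$. Consequently,
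$$
|c_k|+\mu_{k-1}|y_k|\le\bar t:=2t/(1-\gamma_t)\le\beta/4\quad\text{for all }k\ge K .
$$
The last condition for admissibility therefore holds. Also $[x_k]_1\ge1-t\ge1/2$, since $t\le1/64$. It remains to check that $[x_k]_3\ge1/2$ and $x_k\le7e$.

Let $K'\ge K$ be the first index, possibly infinite, with $[x_{K'}]_2=0$. For $K\le k<K'$, induction and Lemma 3.1(i) show that $[x_k]_3$ decreases and that $[x_k]_3-[x_k]_2-c_k/2$ is constant. Thus $[x_k]_2+1-t\le[x_k]_3\le5$, and these triples are admissible. If $K'=\infty$, we are done. Otherwise, (3.1) gives $[x_{K'}]_3\ge3/4-t>0.7$ and $x_{K'}\le6e$.

The step taken in iteration $K'$ has $|Js_{K'}|\le2t\le\bar t$, and $|z|\le\bar t$. By Lemma 3.1(iv), this is impossible if $\mu_{K'}w>4\bar t$. Hence
$$
\mu_kw\le4\bar t\quad\text{for all }k\ge K'. \tag{3.3}
$$
By (3.1), each step from an admissible triple with $k\ge K'$ has norm at most $20\delta\bar t=40\delta t/(1-\gamma_t)$. The next $\lfloor(1-\gamma_t)/(200\delta t)\rfloor$ steps therefore stay within distance $1/5$ of $x_{K'}$, which preserves admissibility. □

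To obtain lower bounds, it now suffices to end many stages before the bound is crossed. For small $w$, let $k_*$ be the largest integer such that
$$
T_1\bar\gamma^{\,k_*}\ge2\bar\mu w,\qquad\text{so that}\qquad\Big|k_*-\frac{\ln(1/w)}{\ln(1/\bar\gamma)}\Big|\le C. \tag{3.4}
$$

### 3.2 An open set of starting points

**Theorem 3.3** *Let Assumption 3.1 hold, let $\epsilon>0$ be arbitrary, and let*
$$
1\le[x_0]_2\le2,\qquad4\le[x_0]_3\le5,\qquad|c(x_0)|\le\beta/4 .
$$
*Then the following hold for all sufficiently small $w$, uniformly in $x_0$.*

*(i) If $c(x_0)=0$, then $N(\tau)\ge\exp(w^{-p_0}/C)$.*

*(ii) If the steps are exact and $\kappa_3\le8/9$, then $N(\tau)\ge\exp(w^{-\min\{1,p_0\}}/C)$.*

*Proof* Let $h:=\bar\mu w$ and $K:=\lfloor1/(16\delta h)\rfloor$. We claim that, for $k\le K$,
$$
\mu_{k-1}=\bar\mu,\qquad y_k=0,\qquad|c_k|\le3^{-k}|c_0|,\qquad\|x_k-x_0\|\le7/16. \tag{3.5}
$$
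Suppose that this holds up to some $k<K$. Then the triple is admissible and $[x_k]_2\ge9/16$, so no bound affects the step.

In case (i), Lemma 3.1(ii) gives $Js_k=0$, and (2.4) holds with $\mu=\bar\mu$.

In case (ii), (3.2) reads $(J^TJ+\lambda I)s_k=-\nabla_x\mathcal L$. Together with $\|s_k\|=\Theta_k\ge\delta\|\nabla_x\mathcal L\|$, this gives $\lambda\le1/\delta\le1$. Multiplying the equation by $J$ yields $c_k+Js_k=\lambda c_k/(2+\lambda)$. Hence $|c_k+Js_k|\le|c_k|/3$ and
$$
\Delta q_v(s_k)\ge\tfrac89v_k\ge\kappa_3\Delta q_v(r_k).
$$
Again (2.4) holds with $\mu=\bar\mu$.

In both cases, (3.1) gives $\|x_{k+1}-x_0\|\le4\delta Kh+6\delta|c_0|\le7/16$. Finally, $\|F_{\rm L}(x_{k+1},y)\|^2$ equals $3w^2+2y^2$ if $|y|\le w$, and it is at least $5w^2$ otherwise. Thus (2.5) forces $\widehat y_{k+1}=0$. This proves (3.5).

Let $K_1:=\lceil K/2\rceil$ and $\eta:=3^{-K_1}|c_0|$. For small $w$ we have $\eta\le h/2$ and $K-K_1>k_*$. If $K_1\le k<K$, then $|c_{k+1}|\le\eta$ and $\|F_{\rm AL}(x_{k+1},0,\bar\mu)\|\le2h$. Since $T_j=T_1\bar\gamma^{j-1}$, such an iteration ends its stage unless $j\ge k_*+2$ or $t_j<\eta$.

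Iteration $K$ therefore begins with $t_j\le t:=\max\{t_{k_*+2},\eta\}$ and $|c_K|\le t$. By (3.5) and Lemma 3.1(i), we also have $[x_K]_2+1\le[x_K]_3\le5$. Lemma 3.2 gives $N(\tau)\ge1/(Ct)$.

By (2.7) and (3.4), $\ln(1/t_{k_*+2})\ge w^{-p_0}/C$. In case (i) we have $\eta=0$, and in case (ii) we have $\eta\le\exp(-1/(Cw))$. The result follows. □

For instance, with $w=2^{-L}$ and $x_0=(2,1,4)$, the number of iterations is doubly exponential in the bit length $L$.

Theorem 3.3 also holds for the line search method [6, Algorithm 3], with $\bar\gamma$ replaced by $\gamma_T$. On (1.2), its convexified model equals $q$, it accepts unit steps, and its radius is the one in (3.1). The only other difference is the update $T_{j+1}=\gamma_TT_j$.

### 3.3 The slowest starting points

Stages can continue to end after iteration $k_*$ if $\mu$ decreases at just the right speed. The next proof arranges this by encoding the desired values of $\mu$ in the initial distance to the bound. The steering condition then recovers them one at a time, like the digits of an expansion.

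**Theorem 3.4** *Let Assumption 3.1 hold and let $\epsilon<1$. For every sufficiently small $w$, there is a feasible starting point from which $N(\tau)\ge\exp(w^{-p}/C)$.*

*Proof* Fix a power $\nu$ of $\gamma_\mu$ with $\nu\le\min\{\bar\gamma,(1-\gamma_\mu)/2\}$. Define
$$
\mu^*_k:=\bar\mu\quad(k<k_*),\qquad\mu^*_{k_*+i}:=\bar\mu\,\nu^{\,2^{i+1}-1}\quad(i\ge0).
$$
Let $I:=\lfloor k_*\ln b/\ln(2/b)-C_0\rfloor$ and $K:=k_*+I$. We first show that, for a suitable constant $C_0$ and all small $w$,
$$
\tfrac16(1-\gamma_\mu)\,w\,\mu^*_{k_*+i}>t_{k_*+i+1}\quad\text{for }0\le i<I. \tag{3.6}
$$
By (3.4), the left side is at least $\exp(-C_1(k_*+2^i))$ for some constant $C_1$. By (2.7), the right side is at most $\exp(-\sigma b^{k_*+i})$. We have $C_1k_*<\frac12\sigma b^{k_*}$ for small $w$. We also have $C_12^i\le\frac12\sigma b^{k_*+i}$ whenever $(2/b)^i\le\sigma b^{k_*}/(2C_1)$, which covers all $i<I$ if $C_0$ is large enough. This proves (3.6).

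Now set
$$
d_k:=aw\sum_{m=k}^{K-1}\mu_m^*,\qquad x_0:=(1,0,1)+d_0e .
$$
For small $w$, we have $d_0\le aw\bar\mu(k_*+1)\le1$. We claim that each iteration $k\le K$ begins in stage $k+1$, with $x_k=(1,0,1)+d_ke$ and $y_k=0$, and that $\mu_k=\mu_k^*$ for $k<K$. All these triples are admissible. Suppose that the claim holds up to the beginning of iteration $k<K$. Since $c_k=0$, condition (2.4) reduces to $|Js_k|\le\kappa_tt_{k+1}$.

*Step 3 selects $\mu_k^*$.* If $k<k_*$, then $\mu_k^*$ is the first value tried. If $k\ge k_*$, then it belongs to the sequence of trial values, and every earlier trial value satisfies $\mu\ge\mu_k^*/\gamma_\mu$. Moreover,
$$
d_k\le\frac{aw\mu_k^*}{1-\nu}\le\frac{2aw\mu_k^*}{1+\gamma_\mu}.
$$
For such a $\mu$ we therefore have $a\mu w-d_k\ge\frac12(1-\gamma_\mu)aw\mu_k^*$. Lemma 3.1(iii) and (3.6) give $|Js_k|>t_{k+1}$, so $\mu$ is rejected. For $\mu=\mu_k^*$, we have $d_k\ge aw\mu_k^*$. Lemma 3.1(ii) then gives $s_k=-aw\mu_k^*e$, which satisfies (2.4). Thus $x_{k+1}=(1,0,1)+d_{k+1}e$.

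*The stage ends.* We have $c_{k+1}=0$ and $\|F_{\rm AL}(x_{k+1},0,\mu_k^*)\|\le2w\mu_k^*$, so it suffices to show that $T_{k+1}\ge2w\mu^*_k$. For $k\le k_*$, this follows from (3.4). For $k=k_*+i$, (2.6) and $\bar\gamma\ge\nu$ give
$$
T_{k+1}\ge T_{k_*+1}\prod_{m<i}\big(\bar\gamma\,\nu^{\,2^{m+1}-1}\big)\ge2\bar\mu w\,\nu^{\,2^{i+1}-2}\ge2w\mu_k^*.
$$
Since $\pi(x_{k+1},0,\mu_k)=0$, we also have $y_{k+1}=0$. This proves the claim.

Iteration $K$ begins at $(1,0,1)$ in stage $K+1$, so Lemma 3.2 gives $N(\tau)\ge1/(Ct_{K+1})$. Finally, $K\ge k_*\ln2/\ln(2/b)-C$. By (2.7) and (3.4), it follows that $\ln(1/t_{K+1})\ge w^{-p}/C$. □

## 4 A matching upper bound

We return to the general problem (2.1). The following two assumptions are in force throughout this section.

**Assumption 4.1** *The points $x_k$ and $x_k+s_k$ lie in a convex set on which $f$ and $c$ are twice continuously differentiable. On this set, for some $M\ge1$, the quantities $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$, $\|c\|$ and $\|J\|$ are at most $M$, and $\|\nabla^2(y^Tc)\|\le M\|y\|$ for all $y$.*

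**Assumption 4.2** *There is a constant $\kappa_0\in(\kappa_3,1]$ such that, whenever $\theta_k>0$, each step computed in Step 3 satisfies $\Delta q(s_k)\ge\kappa_0\Delta q(\lambda_kr_k)$, where $\lambda_k:=\min\{1,\Theta_k/\theta_k\}$.*

The vector $\lambda_kr_k$ satisfies the constraints in (2.3), so exact steps satisfy Assumption 4.2 with $\kappa_0=1$. Any inexact solver can be made to satisfy it by returning the better of its own step and $\lambda_kr_k$.

We use two standard facts. For $x\in[l,u]$ and a vector $g$, let $s(\alpha):=P[x-\alpha g]-x$. Inspection of each component shows that $\|s(\alpha)\|$ is nondecreasing, that $\|s(\alpha)\|/\alpha$ is nonincreasing, and that $-g^Ts(\alpha)\ge\|s(\alpha)\|^2/\alpha$. The first fact is an immediate consequence:
$$
\|F_{\rm L}(x,\pi(x,y,\mu))\|\le\|F_{\rm AL}(x,y,\mu)\|/\min\{1,\mu\}. \tag{4.1}
$$

The second fact is the Cauchy decrease (cf. [12] and [7, Lemma 3.5]). Let a model have gradient $g$, Hessian $H$ and radius $R$. Then its Cauchy step reduces it by at least
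$$
\tfrac12\gamma\varepsilon_r(1-\varepsilon_r)\,\|s(1)\|\min\{R,\ \|s(1)\|/(1+\|H\|)\}. \tag{4.2}
$$
Indeed, the reduction is at least $\frac12\varepsilon_r\|s(1)\|\|s(\alpha)\|$. If $\alpha=1$, then (4.2) follows. Otherwise $s(\alpha/\gamma)$ was rejected. If it was too long, then $\|s(\alpha)\|\ge\gamma R$. If it failed the decrease test, then $\alpha\|H\|>2\gamma(1-\varepsilon_r)$, and we use $\|s(\alpha)\|\ge\alpha\|s(1)\|$.

Write $\phi_k:=\|F_{\rm FEAS}(x_k)\|$. Since $\theta_k\le\delta\phi_k$, (2.2) and (4.2) give
$$
\Delta q_v(r_k)\ge\phi_k\theta_k/C. \tag{4.3}
$$

### 4.1 The penalty parameter

**Lemma 4.1** *If $x_k$ is not $\tau$-terminal and iteration $k$ belongs to stage $j$, then Step 3 terminates with*
$$
\mu_k\ge\min\Big\{\mu_{k-1},\ \frac{\tau\min\{\tau,t_j\}}{C(1+\|y_k\|)}\Big\}.
$$

*Proof* The number $G:=M(1+\|y_k\|)$ bounds $\|\nabla_x\ell\|$ and $\|\nabla^2_{xx}\ell\|$ at $(x_k,y_k)$. Since $P$ is nonexpansive, $\|F_{\rm AL}-F_{\rm FEAS}\|\le\mu G$. It suffices to show that, for a small constant $\xi\in(0,1)$, Step 3 accepts every $\mu$ with
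$$
\mu G\le\xi^2\tau\min\{\tau,t_j\}.
$$
Since $x_k$ is not $\tau$-terminal, we have $\phi_k\ge\tau\|c_k\|$. If $F_{\rm AL}=0$, then $\|c_k\|\le\mu G/\tau\le\tau$, and (4.1) would make $x_k$ a $\tau$-terminal point. Thus $F_{\rm AL}\ne0$. We verify (2.4) in two cases.

**Case 1:** $\|c_k\|\le\xi t_j$. Then $\|s_k\|\le2\delta\|F_{\rm AL}\|\le2\delta(M+1)\xi t_j$. For small $\xi$ this gives $\|c_k+J_ks_k\|\le\kappa_tt_j$, which implies (2.4).

**Case 2:** $\|c_k\|>\xi t_j$. Then $\mu G\le\xi\phi_k$, and hence $(1-\xi)\theta_k\le\Theta_k\le4\theta_k$. Also $0<\theta_k\le\delta M^2$. For $\|s\|\le4\theta_k$, (4.3) therefore yields
$$
|\Delta q(s)-\Delta q_v(s)|\le\mu G(4\theta_k+8\theta_k^2)\le C\xi\,\Delta q_v(r_k).
$$
Convexity of $q_v$ gives $\Delta q_v(\lambda_kr_k)\ge(1-\xi)\Delta q_v(r_k)$. Applying the displayed bound to $s_k$ and to $\lambda_kr_k$, and using Assumption 4.2, we obtain
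$$
\Delta q_v(s_k)\ge\big(\kappa_0(1-\xi)-2C\xi\big)\Delta q_v(r_k).
$$
Since $\kappa_0>\kappa_3$, this implies (2.4) for small $\xi$. □

### 4.2 The number of iterations

The next lemma bounds the work by a polynomial in the inverse targets. It does not use the formulas (2.6).

**Lemma 4.2** *Suppose that $x_0,\dots,x_{N-1}$ are not $\tau$-terminal and that, in iterations $0,\dots,N-1$,*
$$
\min\{\tau,\ t_j,\ T_j,\ 1/j,\ 1/(1+\|y_k\|)\}\ge\omega>0 .
$$
*Then $N\le\omega^{-C}$.*

*Proof* Write $A\lesssim B$ for $A\le\omega^{-C}B$. Since $\omega\le1/2$, this notation absorbs constant factors. Put $\Phi_k:=\|F_{\rm AL}(x_k,y_k,\mu_k)\|>0$.

Call iteration $k\ge1$ *regular* if it belongs to the same stage as iteration $k-1$ and $\mu_k=\mu_{k-1}$. Lemma 4.1 gives $\mu_k\gtrsim1$, and $j\lesssim1$ by hypothesis. Hence the number $E$ of irregular iterations satisfies $E\lesssim1$.

We first show that
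$$
\Phi_k\gtrsim\min\{1,\delta_k\}\quad\text{if $k$ is regular}. \tag{4.4}
$$
Iteration $k-1$ did not end its stage, so either $\Phi_k>T_j$ or $\|c_k\|>t_j$. In the first case, (4.4) is clear. In the second, $\phi_k\ge\tau t_j\gtrsim1$, and (2.4) and (4.3) give $\Delta q_v(s_k)\gtrsim\min\{1,\delta_k\}$. Since $\Delta q_v(s_k)\le M^2\|s_k\|\le2\delta M^2\Phi_k$, (4.4) follows.

Next, the Hessians of $q$ and of $\mathcal L(\cdot,y_k,\mu_k)$ have norms $\lesssim1$. From (2.3), (4.2), $\Theta_k\le2\delta\Phi_k$ and Taylor's theorem, we get
$$
\Delta q(s_k)\gtrsim\Phi_k\Theta_k,\qquad|\mathcal L(x_k+s_k,y_k,\mu_k)-q(s_k)|\lesssim\Theta_k^2. \tag{4.5}
$$
Consequently,
$$
\delta_k\ge\Theta_k/2\gtrsim\Phi_k\quad\text{if $k$ is unsuccessful}. \tag{4.6}
$$

Divide the iterations into blocks by cutting before each irregular iteration and after each successful one. Within a block, $(x_k,y_k,\mu_k)$ is constant, and hence so is $\Phi_k$.

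Suppose that a block begins with a regular iteration. The preceding iteration was then successful, so the block begins with $\delta_k\ge\delta_R$. By (4.4), $\Phi_k\gtrsim1$, and by (4.6), $\delta_k\gtrsim1$ throughout the block. If the block ends successfully, (4.5) shows that $\mathcal L$ decreases by an amount $\gtrsim1$.

From one irregular iteration to the next, $\mathcal L(\cdot,y_k,\mu_k)$ is a fixed function. It does not increase along the iterates, and its absolute value is $\lesssim1$. At most $E$ blocks begin with an irregular iteration. It follows that the number $S$ of successful iterations satisfies $S\lesssim1$, and that there are at most $S+E\lesssim1$ blocks.

Finally, consider a block $k',\dots,k''$ with $k''\ge k'+2$. Iteration $k'+1$ is regular and iteration $k''-1$ is unsuccessful. By (4.6) and (4.4),
$$
\gamma_\delta^{\,k''-k'-2}\,\delta_{k'+1}=\delta_{k''-1}\gtrsim\min\{1,\delta_{k'+1}\}.
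$$
Since $\delta_{k'+1}\le\max\{\delta_0,\delta_R\}\Gamma_\delta^S$, we obtain $k''-k'\le C(\ln(1/\omega)+S)\lesssim1$. Multiplying by the number of blocks gives $N\lesssim1$. □

It remains to determine how small the targets can become before a $\tau$-terminal point appears. Let $m_j:=\min\{1,\mu_{k_j-1}\}$. By Step 5, (2.5) and (4.1), we have $\|F_{\rm L}(x_{k_j},\widehat y_{k_j})\|\le T_j/m_j$. Hence
$$
m_j<T_j/\tau\quad\text{if }t_j\le\tau\text{ and }x_{k_j}\text{ is not $\tau$-terminal}. \tag{4.7}
$$

**Theorem 4.3** *Let Assumptions 4.1 and 4.2 hold and let $\epsilon<1$. Then $N(\tau)\le\exp(C\tau^{-p})$ for all $\tau\in(0,1/2]$ and all multiplier estimates satisfying (2.5).*

*Proof* Suppose that $x_0,\dots,x_{N-1}$ are not $\tau$-terminal, and let $\bar j$ be the stage of iteration $N-1$. In stage $j$ we have $\|y_k\|\le\max\{Y,t_j^{-\epsilon}\}$. Lemma 4.1 and (2.7) therefore give
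$$
\ln(1/\mu_k)\le C\big(b^j+\ln(1/\tau)\big)\quad\text{for }k<N\text{ in stage }j. \tag{4.8}
$$
Let $j_0$ be the least index with $T_1\bar\gamma^{j_0-1}\le\tau/3$ and $t_{j_0}\le\tau$. By (2.7),
$$
j_0\le\frac{\ln(1/\tau)}{\ln(1/\bar\gamma)}+C .
$$

Put $R_j:=T_j/\tau$. If $j_0\le j<\bar j$, then (4.7) gives $m_j<R_j$, and (2.6) gives $R_{j+1}\le R_j^2$. Since $R_{j_0}\le1/3$, we obtain $\ln(1/m_j)\ge2^{j-j_0}$. For these $j$ we also have $\ln(1/\tau)\le\ln(1/t_j)\le Cb^j$. Thus (4.8) implies
$$
2^{j-j_0}\le Cb^j\quad\text{for }j_0\le j<\bar j .
$$
Because $b<2$, it follows that $\bar j\le j_0\ln2/\ln(2/b)+C$, and hence that $b^{\bar j}\le C\tau^{-p}$.

This bounds $\bar j$, $\ln(1/t_{\bar j})$ and $\ln(1+\|y_k\|)$ by $C\tau^{-p}$. By (2.6) and (4.8), we also have
$$
\ln(1/T_{\bar j})\le C\big(b^{\bar j}+\bar j\ln(1/\tau)\big)\le C\tau^{-p}.
$$
Lemma 4.2 with $\omega=\exp(-C\tau^{-p})$ completes the proof. □

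### 4.3 Overall complexity result

**Theorem 4.4** *Fix the parameters of Algorithm 1, with $\epsilon<1$ and $\delta\ge1$, and fix $M\ge9$. Let $N_*(\tau)$ be the supremum of $N(\tau)$ over all problems, starting points and runs that satisfy Assumption 4.1 and use exact trial steps and first-order multiplier estimates. Then, for all sufficiently small $\tau$,*
$$
\exp(\tau^{-p}/C)\ \le\ N_*(\tau)\ \le\ \exp(C\tau^{-p}).
$$

*Proof* Exact steps satisfy Assumption 4.2, so Theorem 4.3 gives the upper bound. For small $w$, problem (1.2) satisfies Assumption 4.1 on its box with $M=9$. Theorem 3.4 with $w=2\tau$ gives the lower bound. □

In this setting, the convergence result [7, Theorem 3.14] can therefore be sharpened to a rate. Some iterate among the first $k$ is $\tau$-terminal with $\tau=O((\ln k)^{-1/p})$, and no better uniform rate holds. Neither linearity, low dimension nor a constraint qualification improves this rate, since (1.2) has all three. By (3.3), steering reduces the penalty parameter to $\exp(-w^{-p}/C)$ on this nondegenerate problem.

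The restriction $\epsilon<1$ is needed for a finite bound. If $\epsilon\ge1$ and $w$ is small, then (3.6) holds for every $i$. The index $K$ in Theorem 3.4 is then arbitrary, and $N_*(\tau)=\infty$ for small $\tau$.

Lemma 4.2 also points to a remedy when the tolerance is known in advance.

**Corollary 4.5** *Let Assumptions 4.1 and 4.2 hold, let $\epsilon>0$, and let $\tau\le\min\{1/2,t_1\}$. If (2.6) is replaced by*
$$
t_{j+1}:=\max\{\tau,\min\{\gamma_tt_j,t_j^{1+\epsilon}\}\},\qquad T_{j+1}:=\min\{1,\mu_k\}\max\{\tau,\gamma_TT_j\},
$$
*then $N(\tau)\le\tau^{-C}$.*

*Proof* Consider the iterations before the first $\tau$-terminal point. We have $t_j\ge\tau$ and $\|y_k\|\le\max\{Y,\tau^{-\epsilon}\}$. Lemma 4.1 gives $\mu_k\ge\tau^C$, and hence $T_j\ge\tau^C$.

After $C\ln(1/\tau)$ stages, we have $t_j=\tau$ and $T_{j+1}=\tau m_j$. From then on, (4.7) shows that a stage can end at a point that is not $\tau$-terminal only if $\mu$ was reduced during that stage. This happens at most $C\ln(1/\tau)$ times. Lemma 4.2 now applies with $\omega=\tau^C$. □

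## 5 An illustrative example

The exponential behavior is already visible at ordinary tolerances. We take the values in [7, Table 1], of which the relevant ones are
$$
\gamma_t=\gamma_T=\epsilon=\tfrac12,\qquad\delta=10^4,\qquad\bar\mu=\delta_0=t_1=T_1=1,\qquad\tau=10^{-6}.
$$
That table lists $\Gamma_\delta=0.6$, although the algorithm requires $\Gamma_\delta>1$; we use any value above one. Its choices $\kappa_1=\kappa_2=1$ and $Y=\infty$ do not affect Sect. 3.

Consider (1.2) with $w=2\cdot10^{-6}$, $x_0=(2,1,2)$ and $y_0=0$, using exact steps and first-order multiplier estimates. Assumption 3.1 holds with $\beta=1.25\cdot10^{-5}$. By Lemma 3.1(ii), each of the first 19 steps equals $-0.04\,e$. Each of them ends a stage, since $\sqrt3\,w<2^{-18}=T_{19}$.

We have $t_4=2^{-3}$, and $t_{j+1}=t_j^{3/2}$ for $j\geq4$. Iteration 19 therefore begins with the target
$$
t_{20}=2^{-3\cdot1.5^{16}}<10^{-593}.
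$$
By Lemma 3.2, the iterates keep $[x_k]_3\ge1/2$ for more than $10^{586}$ iterations, although the solution has $[x]_3=0$.

For comparison, the basic AL method [7, Algorithm 1] solves this problem in two major iterations. Its first subproblem has the solution $(1-w,0,0)$, the multiplier update gives $y=w$, and its second subproblem has the solution $(1,0,0)$.

This example is a calculation in exact arithmetic and not a report on software. The last row of [7, Fig. 2] suggests that the code used there keeps $t_j$ above $10^{-7}$, although no such floor appears in the algorithm or its analysis. Theorem 4.4 and Corollary 4.5 show that safeguards of this kind change the order of the complexity.

## 6 Conclusion

With exact steps, first-order multiplier estimates, $\delta\ge1$ and $\epsilon<1$, the adaptive AL method of [7] has a worst-case iteration count whose logarithm is of order $\tau^{-p}$. A linear program in three variables attains this order. Three features combine to produce it. Stages can end without progress in optimality, the feasibility target decreases superlinearly whenever they do, and steering turns that target into a bound on the step length once the active set changes.

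Two questions remain. Our upper bound does not cover inexact steps that violate Assumption 4.2, and our lower bounds do not cover least-squares multiplier estimates. It would also be of interest to find the exact polynomial order of the safeguarded method in Corollary 4.5.

## References

1. Birgin, E.G., Martínez, J.M.: Complexity and performance of an augmented Lagrangian algorithm. Optim. Methods Softw. **35** (2020); arXiv:1907.02401
2. Byrd, R.H., Lopez-Calva, G., Nocedal, J.: A line search exact penalty method using steering rules. Math. Program. **133**, 39–73 (2012)
3. Byrd, R.H., Nocedal, J., Waltz, R.A.: Steering exact penalty methods for nonlinear programming. Optim. Methods Softw. **23**, 197–213 (2008)
4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
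5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. SIAM J. Optim. **23**, 1553–1574 (2013)
6. Curtis, F.E., Gould, N.I.M., Jiang, H., Robinson, D.P.: Adaptive augmented Lagrangian methods: algorithms and practical numerical experience. Optim. Methods Softw. **31**, 157–186 (2016); detailed version, arXiv:1408.4500
7. Curtis, F.E., Jiang, H., Robinson, D.P.: An adaptive augmented Lagrangian method for large-scale constrained optimization. Math. Program. **152**, 201–245 (2015)
8. Grapiglia, G.N., Yuan, Y.: On the complexity of an augmented Lagrangian method for nonconvex optimization. IMA J. Numer. Anal. **41** (2021); arXiv:1906.05622
9. Hestenes, M.R.: Multiplier and gradient methods. J. Optim. Theory Appl. **4**, 303–320 (1969)
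10. Leyffer, S.: The penalty interior-point method fails to converge. Optim. Methods Softw. **20** (2005); arXiv:math/0310357
11. Liu, T., O'Neill, M.J.: An adaptive augmented Lagrangian method for deterministic and stochastic nonconvex optimization. arXiv:2608.27676 (2026)
12. Moré, J.J.: Trust regions and projected gradients. In: Iri, M., Yajima, K. (eds.) System Modelling and Optimization, pp. 1–13. Springer, Berlin (1988)
13. Powell, M.J.D.: A method for nonlinear constraints in minimization problems. In: Fletcher, R. (ed.) Optimization, pp. 283–298. Academic Press, London (1969)
14. Wächter, A., Biegler, L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. **88**, 565–574 (2000)
15. Wolfe, P.: On the convergence of gradient methods under constraint. IBM J. Res. Dev. **16**, 407–411 (1972)
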